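# Optimal Single-Path Link-State Routing Needs Labels Nearly Quadratic in the Demand Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One weight per link is enough for optimal traffic engineering when traffic is divisible. This paper determines, up to polylogarithmic factors, how much must be advertised per link when each demand has to follow a single path. Let the network have $N$ nodes and let demands be $b$-bit integers. For large $b\le N^{1/4}/2$, we construct sparse directed networks on which every optimal link-state protocol needs $\Omega(b^2/\log b)$ bits per link. This holds even if each ingress router knows all of its own traffic and has unlimited computing power. Conversely, on every network and for every objective on the link loads, $O((b+\log N)^2\log N)$ bits per link achieve the exact single-path optimum. The upper bound is information-theoretic: routers must know the rate of the demand they forward, and they use exponential time. The rate is indispensable, since without it $\Omega(N)$ bits per link can be necessary. We also show that protocols based on polynomial comparisons of real weights need $\Omega(\log N/\log\log N)$ weights per link, already for demands of size at most $N$.

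## 1. INTRODUCTION

In link-state routing, a management system attaches a short label to each link, the labels are flooded, and every router derives its forwarding decisions from them. Traffic engineering (TE) is the task of choosing the labels so that the link loads are as good as possible. Xu, Chiang and Rexford [1, 2] showed that a single real weight per link, with exponential splitting, is enough for optimal TE. Thus $E$ numbers, one for each link, coordinate as many as $N^2$ demands. In this paper we ask how much of this compression survives when demands cannot be split.

### 1.1 Limitations of Existing Optimality Results

The weights in [1, 2] are Lagrange multipliers of an entropy-maximization problem, and the two-weight protocol of [3] also rests on duality. These arguments need a convex feasible set. That set is lost when a demand is a reserved circuit or must stay on one path for another reason.

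The usual single-path methods give up optimality. Unique shortest paths can be worse than the best single-path routing by a polynomial factor [4]. Hashing each demand to a random path of a fractional solution is randomized rounding [5], which is only approximate. Explicit tunnels are exact, but need a separately configured entry for every demand.

The closest general framework is the *coordination complexity* of Cummings et al. [6], in which an informed coordinator broadcasts one message and each agent acts on that message and its own data. They solve separable *convex* programs *approximately*, with a number of bits per coupling constraint that is logarithmic in the instance size and the inverse accuracy. Their lower bounds, for matchings, give a constant number of bits per constraint. They also survey market problems for which exactness or nonconvexity makes the message grow linearly with the number of agents [6, Sec. 1.2]. These results do not tell us which behavior to expect from exact single-path routing.

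### 1.2 Optimal Routing Without Splitting

Two questions arise. *(i) Are labels as long as a link load, $O(b+\log N)$ bits, enough for optimal single-path TE? (ii) If not, must the configuration grow with the number of demands?*

The answer to the first is **no** (Theorem 1). The answer to the second is also **no** if routers see the rate of the demand they forward (Theorem 2), and **yes** if they do not (Theorem 3). For demands of size at most $N$, the worst-case label length with rates lies between $\Omega(\log^2N/\log\log N)$ and $O(\log^3N)$. We know of no earlier bound of either kind. Table 1 summarizes the results.

| | Divisible traffic | Single path, rate-blind | Single path, rate-aware |
|---|---|---|---|
| Optimal: sufficient | one real weight [1, 2] | | *$O((b+\log N)^2\log N)$* |
| Optimal: necessary | | *$\Omega(N)$* | *$\Omega(b^2/\log b)$* |
| Error $\varepsilon$: sufficient | logarithmic in $1/\varepsilon$ [6] | | *$O(\log^2(Nb/\varepsilon)\log N)$* |
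| Error $\varepsilon$: necessary | | *$\Omega(\min\{N,1/\varepsilon\})$* | *$\Omega(\log^2\frac1\varepsilon/\log\log\frac1\varepsilon)$* |

**Table 1: Worst-case bits per link. The last two columns are new. In the last column, the upper bounds use exponential time, and the lower bounds assume that $b$, respectively $\log(1/\varepsilon)$, is large and at most $N^{1/4}/2$.**

Several of our tools are known. The lower bound hides a randomized version of the classical zero-sum-free sequence in $\mathbb F_q^m$ [7] in the digits of the rates. It also uses the standard passage from XOR lemmas to direct products [8]. The upper bound combines the halving rule [9], leave-one-out analysis [10] and sample compression by majority vote [11], in the manner developed for partial concept classes by Alon et al. [12]. It relies on a hereditary property of lexicographically first solutions that is familiar from integer programming [13].

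Sec. 2 defines the model. Sec. 3 states the main theorems and gives the protocol. Sec. 4 constructs the hard instances, and Sec. 5 contains the proofs. Sec. 6 treats real weights, approximation and rate-blind forwarding. Sec. 7 concludes.

## 2. BACKGROUND ON SINGLE-PATH TE

### 2.1 Definitions of Optimality

A network is a directed graph with $N$ nodes, $E$ links and capacities $c_e>0$. A *$b$-bit traffic matrix* has entries $D(s,t)\in\{0,\dots,2^b-1\}$, positive only if $t\ne s$ is reachable from $s$. A *demand* is a triple $x=(s,t,r)$ with rate $r=D(s,t)>0$. We also write $D$ for the set of demands. Logarithms are binary.

A *routing* gives each demand one simple path from its source to its destination. The load $f_e$ is the total rate of the demands that use $e$. A routing is *optimal* for an objective $\Phi$ if it minimizes $\Phi(\boldsymbol f)$ among all such routings. Our lower bounds use the maximum link utilization (MLU), $\max_e f_e/c_e$.

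### 2.2 Link-State Protocols

A *protocol with $B$ bits per link* is a rule that maps a string of $BE$ bits and a demand to a path for that demand. The rule may depend arbitrarily on the network, the capacities and $b$. The management system knows $D$, chooses the string, and cuts it into $E$ labels. We distinguish three kinds of protocol by what else the path of $(s,t,r)$ may depend on.

- **Rate-blind:** only $s$ and $t$. This includes single-path forwarding by destination or by a hash of the two endpoints.
- **Rate-aware:** $s$, $t$ and $r$. If the rate is in the packet header, all routers compute the same path independently and forward hop by hop. Otherwise the ingress router can compute the path.
- **Endpoint-aware:** $s$, $t$, the whole row $D(s,\cdot)$ and the whole column $D(\cdot,t)$.

Each class contains the previous one. A *randomized* protocol also uses a seed that is independent of $D$ and known to everyone. It must meet its guarantee with probability at least $1/2$ for each $D$. Fixing the seed and the labels leaves a deterministic forwarding rule, which we call a *behavior*.

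## 3. OPTIMAL SINGLE-PATH TE WITH LINK LABELS

### 3.1 Main Results

The network $H_p(C)$, defined in Sec. 4, has $N=2p^2+4p$ nodes and $E=6p^2$ links. Both theorems are proved in Sec. 5.

**Theorem 1.** *For every sufficiently large $b$ and every $p\ge b^2$, there is a capacity $C$ with the following property. Suppose an endpoint-aware protocol on $H_p(C)$, possibly randomized, achieves an MLU within a factor $1+2^{-b}$ of optimal for every $b$-bit traffic matrix. Then it uses $\Omega(b^2/\log b)$ bits per link.*

**Theorem 2.** *For every network and every $b$, there is a deterministic rate-aware protocol with $O((b+\log N)^2\log N)$ bits per link that can realize the load vector of any routing of any $b$-bit traffic matrix. In particular, it is optimal for every objective $\Phi$. A router computes a path in time $2^{O(E(b+\log N))}$.*

For $\log N\le b\le N^{1/4}/2$, the two bounds differ by a factor $O(\log N\log b)$.

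### 3.2 Algorithm for Choosing the Labels

Fix an order on all possible demands, and an order on the paths of each. This orders the routings of any set $S$ of demands lexicographically. A routing of $S$ is *canonical* if it is the first among the routings of $S$ with its load vector.

A set of at most $N^2$ demands has at most
$$K=(N^22^b)^E \tag{1}$$
load vectors, and therefore at most $K$ canonical routings. Put $M=\lceil3\log K\rceil$ and $R=\lceil18\ln N^2\rceil+1$.

The labels describe $R$ small samples of the traffic, together with the way each sample is routed.

> 1: $\alpha^*\leftarrow$ the canonical routing of $D$ with the desired loads $\boldsymbol f$
> 2: Find $S_1,\dots,S_R\subseteq D$, each of size at most $M$, such that for every $x\in D$, Predict$(S_j,\alpha^*|_{S_j},x)=\alpha^*(x)$ for more than half of the indices $j$
> 3: For each $j$, advertise $S_j$ and the position of $\alpha^*|_{S_j}$ in the list of canonical routings of $S_j$

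**Algorithm 1:** Choose_Labels$(D,\boldsymbol f)$

Sec. 5.3 shows that steps 2 and 3 are always possible.

### 3.3 Algorithm for Forwarding

To route a demand $x$, a router runs Algorithm 2 on each advertised sample and takes the majority answer.

> 1: If $x\in S$, return $\alpha(x)$
> 2: List the canonical routings of $S\cup\{x\}$
> 3: Keep those that agree with $\alpha$ on all demands of $S$ that precede $x$
> 4: Return the path that they assign to $x$ most often, breaking ties by the path order

**Algorithm 2:** Predict$(S,\alpha,x)$

## 4. HARD INSTANCES

### 4.1 Topology

The network $H_p(C)$ is a backbone with two parallel planes, called $+$ and $-$. For $i,j,\ell\in\{1,\dots,p\}$, it has sources $s_{i,\ell}$, destinations $t_{j,\ell}$, and core routers $a_i^\pm$ and $\bar a_j^\pm$. For each sign $\sigma$, its links are
$$s_{i,\ell}\to a_i^\sigma,\qquad a_i^\sigma\to\bar a_j^\sigma,\qquad \bar a_j^\sigma\to t_{j,\ell}.$$
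The *core links* $a_i^\sigma\to\bar a_j^\sigma$ have capacity $C$. All other links have capacity $2p^2C$.

Call a pair $z=(i,j)$ a *cell*. There are $g=p^2$ cells, each with one core link per plane, and $E=6g$. A demand from $s_{i,\ell}$ to $t_{j,\ell'}$ has exactly two paths, one through each core link of cell $(i,j)$. The choice between them is made at the source. A *background* demand from $a_i^\sigma$ to $\bar a_j^\sigma$ has only one path.

In all our instances, the demands of each cell, including background, add up to $2C$. Hence the MLU is at least 1, even with splitting, and only core links can be overloaded.

### 4.2 Traffic Matrices

Choose a prime $q$ with $b\le q\le2b$, and put
$$m=\Big\lfloor\frac b{4\log b}\Big\rfloor,\qquad n=m(q-1),\qquad \beta=2b^3,\qquad C=\beta^m .$$
For large $b$ we have $n\le b^2\le p$, $\;n(q-1)<\beta$, and $C<b^{4m}\le2^b$.

Represent $v\in\mathbb F_q^m$ by coordinates in $\{0,\dots,q-1\}$, and give it the rate
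$$r(v)=\sum_{h=1}^m v_h\beta^{h-1}.$$
Adding up to $n$ such rates causes no carry in base $\beta$, and the sum is less than $C$.

Divide the indices $\ell=1,\dots,n$ into $m$ *levels* of $q-1$ indices each. Independently for each cell $(i,j)$, start from $V_m=\mathbb F_q^m$ and do the following for $k=m,m-1,\dots,1$.

1. Draw a uniformly random nonzero linear functional $\xi_k$ on $V_k$, and put $V_{k-1}=\ker\xi_k$.
2. Independently for each index $\ell$ of level $k$, draw a uniform point $u_\ell$ of $\{u\in V_k:\xi_k(u)=1\}$ and an independent uniform sign $\sigma_\ell$.
3. Put $v_\ell=\sigma_\ell u_\ell$ and $D(s_{i,\ell},t_{j,\ell})=r(v_\ell)$.

The *planted routing* sends demand $\ell$ of the cell through plane $\sigma_\ell$. Finally, add the background demands that bring both core links to load exactly $C$ under this routing. The result is a $b$-bit traffic matrix with optimal MLU 1.

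These instances have no integrality gap. With splitting, one ratio per cell would achieve the optimum.

## 5. THEORETICAL FOUNDATIONS

The proofs have three parts.

- The planted routing is the only optimal one, because the vectors $u_\ell$ of a cell have no nonempty zero-sum subsequence.
- A fixed behavior is very unlikely to reproduce it. Each of $\Omega(b/\log b)$ levels costs $\Omega(b)$ bits per cell, and the costs add up over levels and cells.
- In any network, a canonical routing can be predicted from $O(\log K)$ sampled demands, and a majority vote removes the errors.

### 5.1 The Planted Routing Is Unique

**Lemma 1.** *For every matrix of Sec. 4.2, each routing other than the planted one has MLU greater than $1+2^{-b}$.*

**Proof.** Consider a cell and a choice of planes $\sigma'$ that overloads neither of its core links. Both links then carry exactly $C$, so
$$\sum_{\ell:\sigma'_\ell=+}r(v_\ell)=\sum_{\ell:\sigma_\ell=+}r(v_\ell).$$
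There are no carries, so the corresponding sums of the vectors $v_\ell$ agree in $\mathbb F_q^m$. With $I=\{\ell:\sigma'_\ell\ne\sigma_\ell\}$, subtraction gives
$$0=\sum_{\ell\in I}\sigma_\ell v_\ell=\sum_{\ell\in I}u_\ell. \tag{2}$$

Suppose $I$ is nonempty, and let $k$ be the highest level that it meets. All terms of (2) lie in $V_k$. The functional $\xi_k$ equals 1 on the terms of level $k$ and 0 on the others. So the number of level-$k$ indices in $I$ is divisible by $q$. That number lies between 1 and $q-1$, a contradiction.

Every other routing therefore puts at least $C+1$ on some core link, and $1/C>2^{-b}$. ∎

### 5.2 The Planted Routing Cannot Be Guessed

We first examine one demand. Let $V$ have dimension $k\ge2$ over $\mathbb F_q$, and draw $\xi$, $u$, $\sigma$ and $v=\sigma u$ as in Sec. 4.2. By symmetry, $v$ is uniform on $V\setminus\{0\}$. For a real function $\varphi$ on $V\setminus\{0\}$, define
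$$(A_0\varphi)(\xi)=\mathbb E[\varphi(v)\mid\xi],\qquad (A_1\varphi)(\xi)=\mathbb E[\sigma\varphi(v)\mid\xi].$$
We use the $L^2$ norms given by the uniform distributions of $v$ and $\xi$.

**Lemma 2.** $\|A_0\|\le1$ *and* $\|A_1\|\le q^{(1-k)/2}$.

**Proof.** The first bound is Jensen's inequality. For the second, let $\psi(u)=(\varphi(u)-\varphi(-u))/2$. Then $\psi$ is odd, $\|\psi\|\le\|\varphi\|$, and
$$\|A_1\varphi\|^2=q^{2-2k}\sum_{u,u'\ne0}\psi(u)\psi(u')\,\Pr[\xi(u)=\xi(u')=1].$$

If $u$ and $u'$ are distinct and linearly dependent, the probability is zero. For linearly independent pairs the probability does not depend on the pair, so these terms cancel under $u'\mapsto-u'$. For $u=u'$ it equals $q^{k-1}/(q^k-1)$. Hence $\|A_1\varphi\|^2=q^{1-k}\|\psi\|^2$. ∎

An endpoint sees rates from many cells, so its decisions in different cells need not be independent. The next lemma allows for this. Let $\boldsymbol v_\ell$ and $\boldsymbol\sigma_\ell$ be the lists of the vectors and signs of index $\ell$ over all $g$ cells.

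**Lemma 3.** *For large $b$ and any fixed functions $F_1,\dots,F_n:(\mathbb F_q^m)^g\to\{\pm1\}^g$,*
$$\Pr\big[F_\ell(\boldsymbol v_\ell)=\boldsymbol\sigma_\ell\text{ for all }\ell\big]\le2^{-gb^2/(1260\log b)}.$$

**Proof.** Fix a level $k>m/2$, and condition on all draws at higher levels. These determine the space $V_k$ of every cell, and also whether the guesses at higher levels are correct. Put $\rho=q^{(1-k)/2}$. For large $b$,
$$\log\frac1\rho\ \ge\ \frac{m-2}4\log b\ \ge\ \frac b{17}. \tag{3}$$

Let $\boldsymbol\xi$ be the list of the $g$ functionals of level $k$. Fix an index $\ell$ of this level, and write $F_z$ and $\sigma_z$ for the coordinates of $F_\ell$ and $\boldsymbol\sigma_\ell$. Given $\boldsymbol\xi$, the probability that $F_\ell$ is correct in all cells is
$$\pi_\ell(\boldsymbol\xi)=\mathbb E\Big[\prod_z\frac{1+\sigma_zF_z(\boldsymbol v_\ell)}2\ \Big|\ \boldsymbol\xi\Big]=2^{-g}\sum_JY_J(\boldsymbol\xi), \tag{4}$$
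where $J$ ranges over all sets of cells and
$$Y_J(\boldsymbol\xi)=\mathbb E\Big[\prod_{z\in J}\sigma_zF_z(\boldsymbol v_\ell)\ \Big|\ \boldsymbol\xi\Big].$$

The cells are drawn independently. So $Y_J$ is the image of the function $\prod_{z\in J}F_z$, which has norm 1, under the tensor product that has $A_1$ in the cells of $J$ and $A_0$ in the others. Operator norms multiply under tensor products, and Lemma 2 gives
$$\mathbb E|Y_J|\le\|Y_J\|\le\rho^{|J|}.$$

Split the sum (4) according to $|J|$. Since $|Y_J|\le1$, the sets with $|J|\le g/4$ contribute at most $e^{-g/8}$, by Hoeffding's inequality [14]. The contribution of the remaining sets has expected absolute value at most $\rho^{g/4}$. By Markov's inequality, it exceeds $\rho^{g/8}$ with probability at most $\rho^{g/8}$.

Thus, outside an event of probability at most $q\rho^{g/8}$, every index of level $k$ satisfies
$$\pi_\ell(\boldsymbol\xi)\le e^{-g/8}+\rho^{g/8}\le2^{-g/8}.$$
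Here we used that $b$, and hence $g\ge b^4$, is large.

Given $\boldsymbol\xi$, the draws for the $q-1$ indices are independent. By (3), all guesses at level $k$ are therefore correct with conditional probability at most
$$2b\cdot2^{-gb/136}+2^{-g(b-1)/8}\le2^{-gb/140}.$$
There are at least $m/2\ge b/(9\log b)$ levels with $k>m/2$. Multiplying their conditional probabilities, from the top level down, proves the lemma. ∎

**Proof of Theorem 1.** The row of $s_{i,\ell}$ and the column of $t_{j,\ell}$ contain only demands of index $\ell$. An endpoint-aware behavior therefore chooses the planes of those demands by a function $F_\ell(\boldsymbol v_\ell)$. By Lemmas 1 and 3, it meets the guarantee on a random matrix of Sec. 4.2 with probability at most $2^{-gb^2/(1260\log b)}$.

By averaging, there is a seed for which the protocol succeeds on the random matrix with probability at least $1/2$. For this seed, the union bound gives
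$$\log(\text{number of distinct behaviors})\ \ge\ \frac{gb^2}{1260\log b}-1. \tag{5}$$
There are at most $2^{BE}$ behaviors, and $E=6g$. ∎

### 5.3 Canonical Routings Can Be Learned from Samples

We prove the upper bound in a form that also serves in Sec. 6.2. Let $X$ be an ordered set of at most $2^L$ possible demands. Each $x\in X$ has a finite, nonempty, ordered set of paths, and each of these paths contributes a fixed integer vector. The *total* of a routing is the sum of the contributions of its paths.

Assume that every set of at most $T$ demands has at most $K$ different totals, where $T,K\ge2$. Define canonical routings and Predict as in Sec. 3, with totals in place of loads. Fix a nonempty $D\subseteq X$ with $|D|\le T$, and a canonical routing $\alpha^*$ of $D$. Say that a set $S\subseteq D$ *errs on* $x\in D$ if Predict$(S,\alpha^*|_S,x)\ne\alpha^*(x)$.

**Lemma 4.** *For every $W\subseteq D$, the restriction $\alpha^*|_W$ is canonical. Moreover, there are at most $\log K$ demands $x\in W$ such that $W\setminus\{x\}$ errs on $x$.*

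**Proof.** Suppose an earlier routing of $W$ had the same total. Substituting it into $\alpha^*$ would give an earlier routing of $D$ with the same total, which is impossible.

For the second claim, go through $W$ in order. Maintain the list of canonical routings of $W$ that agree with $\alpha^*$ on the demands passed so far. The list starts with at most $K$ members, and it always contains $\alpha^*|_W$.

On reaching $x$, this is exactly the list in step 3 of Predict$(W\setminus\{x\},\alpha^*|_{W\setminus\{x\}},x)$. If the prediction is wrong, some other path for $x$ is at least as frequent in the list as $\alpha^*(x)$. At most half of the list then survives the demand $x$. This can happen at most $\log K$ times. ∎

**Lemma 5.** *Let $M=\lceil3\log K\rceil$ and $R=\lceil18\ln T\rceil+1$. There are nonempty sets $S_1,\dots,S_R\subseteq D$, each of size at most $M$, such that fewer than half of them err on any $x\in D$. Consequently, a string of $O(L\log K\log T)$ bits determines $\alpha^*(x)$ from $x$ for all $x\in D$, by a rule that does not depend on $D$.*

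**Proof.** Let $\mu$ be any distribution on $D$. Draw $x_1,\dots,x_{M+1}$ independently from $\mu$, and let $W$ be the set of values drawn. Call $i$ *bad* if the set formed by the other $M$ draws errs on $x_i$.

If $x_i$ occurs more than once, then $i$ is not bad, by step 1 of Predict. Otherwise the other draws form $W\setminus\{x_i\}$. By Lemma 4, at most $\log K$ indices are bad. By symmetry, the last index is bad with probability at most $(\log K)/(M+1)\le1/3$.

So for every $\mu$, some nonempty set of size at most $M$ errs with $\mu$-probability at most $1/3$. By the minimax theorem for finite games, there is a distribution on such sets under which the probability of erring on each fixed $x\in D$ is at most $1/3$.

Draw $R$ sets independently from this distribution. By Hoeffding's inequality, at least half of them err on a given $x$ with probability at most $e^{-R/18}<1/T$. A union bound over $D$ shows that the required sets exist.

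Each $S_j$ is written in $ML$ bits, repeating an element if necessary. By Lemma 4, $\alpha^*|_{S_j}$ is one of the at most $K$ canonical routings of $S_j$. So $\lceil\log K\rceil$ further bits identify all of its paths. The majority of the $R$ predictions is $\alpha^*(x)$. ∎

**Proof of Theorem 2.** The empty matrix needs no labels. Otherwise apply Lemma 5 with $L=b+2\lceil\log N\rceil$, $T=N^2$ and $K$ as in (1). The string has $O(E(b+\log N)^2\log N)$ bits.

It remains to bound the time of step 2 of Predict. Add the demands in order. At each step, extend every stored routing by each of the at most $2^E$ paths of the next demand, and keep the first routing for each load vector. By Lemma 4, this produces all canonical routings. At most $K$ are stored after each step, so the time is $2^{O(E(b+\log N))}$. ∎

## 6. EXTENSIONS

### 6.1 Real-Valued Weights

The weights in [1, 2] are real numbers, so one might hope to escape Theorem 1 through unlimited precision. Call a protocol *algebraic* if its labels are $\kappa$ real numbers per link, and the path of each demand $(s,t,r)$ is determined by the signs of at most $\Delta$ polynomials of degree at most $\Delta$ in these numbers. We require $\Delta\le(2^bN)^{O(1)}$. The polynomials may depend arbitrarily on the demand and the seed.

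On $H_p(C)$, this includes shortest paths with demand-dependent offsets. It also includes exponential splitting followed by hashing: with $y_e=e^{-w_e}$, the choice of plane is the sign of a cubic polynomial in $\boldsymbol y$.

**Corollary 1.** *An algebraic protocol with the guarantee of Theorem 1, on the network of that theorem, has*
$$\kappa=\Omega\Big(\frac{b^2}{(b+\log N)\log b}\Big).$$
*For $b=\lfloor\log N\rfloor$, this is $\Omega(\log N/\log\log N)$ weights per link.*

**Proof.** We use Warren's theorem [15] in the form given in [16]: $Q\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ real variables take at most $(8e\Delta Q/\nu)^\nu$ sign patterns in $\{-,0,+\}^Q$. For $Q<\nu$ there are at most $3^\nu$ patterns.

Here $\nu=\kappa E$ and $Q\le N^22^b\Delta$. So each seed allows $2^{O(\kappa E(b+\log N))}$ behaviors. Now apply (5). ∎

### 6.2 Near-Optimal Traffic Engineering

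Taking $b=\lfloor\log(1/\varepsilon)\rfloor$ in Theorem 1 gives the rate-aware lower bound for error $\varepsilon$ in Table 1. Its dependence on $\varepsilon$ is nearly tight, even when the rates have many more digits.

**Corollary 2.** *For every network, every $b$ and every $0<\varepsilon\le1$, a rate-aware protocol with unrestricted computation and $O(\log^2(Nb/\varepsilon)\log N)$ bits per link achieves an MLU within a factor $1+\varepsilon$ of optimal for all $b$-bit matrices.*

**Proof.** Put $\delta=\varepsilon/7$ and $T=N^2$, and let $\theta>0$ be the optimal MLU. Round each rate $r$ up to a power $\hat r$ of $1+\delta$. Rounded demands can be written in $L=O(\log(Nb/\varepsilon))$ bits.

Advertise the power $\hat\theta$ of $1+\delta$ with $(1+\delta)\theta\le\hat\theta<(1+\delta)^2\theta$. Since $1\le\theta c_e\le T2^b$ for some link $e$, this also takes $O(\log(Nb/\varepsilon))$ bits.

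Allow a rounded demand only the paths on which every link has $\hat r\le\hat\theta c_e$, and omit from $X$ the demands with no such path. Let an allowed path contribute $\lfloor T\hat r/(\delta\hat\theta c_e)\rfloor$ in the coordinate of each of its links. Contributions are at most $T/\delta$, so we may take $\log K=O(E\log(N/\varepsilon))$.

An optimal routing uses allowed paths, and its total is at most $T/\delta$ in every coordinate. Lemma 5 realizes a routing with the same total. Each floor loses less than 1, so this routing has
$$f_e\le\frac{\delta\hat\theta c_e}{T}\Big(\frac T\delta+T\Big)\le(1+\delta)^3\theta c_e\le(1+\varepsilon)\theta c_e. \qquad ∎$$

### 6.3 Rate-Blind Forwarding

Without the rate, the dependence on $1/\varepsilon$ is exponentially worse.

**Theorem 3.** *For large $p$ and $0\le\varepsilon\le1/12$, there is a capacity $C$ with the following property. Suppose a rate-blind protocol on $H_p(C)$, possibly randomized, achieves an MLU within a factor $1+\varepsilon$ of optimal for all integer traffic matrices with entries at most $N$. Then it uses $\Omega(\min\{N,1/\varepsilon\})$ bits per link. In particular, exact optimality needs $\Omega(N^2)$ bits in total.*

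**Proof.** Put $d=\lfloor\min\{p^2/4,\,1/(12\varepsilon)\}\rfloor$, with $1/0=\infty$, and $C=4d^2+2d$.

In each cell, fix $4d$ of its $p^2$ source–destination pairs. Independently for each cell, give a uniformly random half of them the *large* rate $4d$, and give the others rate 1. Put a background demand of $2d$ on the minus core link. The demands of the cell add up to $2C$. Sending $d$ large demands through the minus plane, and the remaining $3d$ demands through the plus plane, gives MLU 1.

Now take any routing with MLU at most $1+\varepsilon$. Suppose that in some cell it sends $y$ large demands and $y'$ unit demands through the minus plane. The two core loads add up to $2C$, so
$$|4d(y-d)+y'|\le\varepsilon C\le d/2 .$$
Since $0\le y'\le2d$, this forces $y=d$ and $y'\le d/2$. Thus at least $d$ of the chosen pairs use the minus plane, and at least two thirds of those are large.

A rate-blind behavior fixes that set of pairs in advance. By Hoeffding's inequality for sampling without replacement [14], it succeeds in one cell with probability at most $e^{-2d(1/6)^2}=e^{-d/18}$. It succeeds in all $g$ cells with probability at most $e^{-gd/18}$.

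Fixing a seed as in the proof of Theorem 1 gives $2^{BE}e^{-gd/18}\ge1/2$. Hence $B=\Omega(d)$. ∎

On $H_p(C)$ only the sources have a choice of next hop toward a destination, and they carry no transit traffic. So every routing is destination-based. Theorems 1 and 3 therefore also hold when the benchmark is the best destination-based single-path routing.

## 7. CONCLUDING REMARKS

A load vector takes $O(b+\log N)$ bits per link, and it determines a canonical routing for anyone who knows the whole traffic matrix. Routers do not know that matrix. For divisible traffic, the results of [1, 2] show that one number per link is enough nevertheless. For indivisible traffic, we have shown that the worst-case cost grows by roughly the length of one demand's description. Up to logarithmic factors it grows no further, provided routers see rates and have enough time.

Two questions remain open. For demands of size at most $N$, our bounds leave a gap between $\log^2N/\log\log N$ and $\log^3N$ bits per link. We also do not know whether polylogarithmic labels can give the exact optimum when routers must run in polynomial time.
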